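# How Far Beyond Degree: The Largest Extension of Degree-Monotone Graphons with a Stable Canonical Representative

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict monotonicity of the degree function is often assumed in order to single out one representative of a graphon and estimate it without relabelling. Sogan and Rebafka proposed to weaken this assumption by replacing the degree with the rooted motif signature. We show that, once twins are allowed, their condition is the weakest possible in the following sense. A class containing all strictly degree-monotone graphons has a canonical representative that is estimable in cut norm, uniformly on compact subclasses, if and only if signatures determine connectivity profiles in each of its members.

Sufficiency comes from an explicit sorting rule. For necessity, we show that every other graphon forms, together with some strictly degree-monotone graphons, a compact class whose minimax risk exceeds a positive constant. This holds for all sample sizes and all choices of representatives.

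We also consider stochastic block models with a fixed number $Q\ge4$ of well-separated blocks, with sizes bounded below. If every nontrivial relabelling moves the parameters by at least a small $\gamma$, the minimax risk has order $\min\{1,1/(\gamma\sqrt n)\}$. The risk up to relabelling is $O(n^{-1/2})$.

## 1 Introduction

A random graph determines its graphon only up to weak equivalence (Diaconis and Janson, 2008; Borgs et al., 2010). An estimate must therefore either be judged after the best relabelling of the latent space, or be compared with a representative fixed in advance. The second approach places different networks in common coordinates, so that their estimates can be subtracted or averaged. It usually assumes a strictly monotone degree function (Bickel and Chen, 2009; Chan and Airoldi, 2014; Yang et al., 2014).

Sogan and Rebafka (2026) propose to identify a latent position by its *rooted motif signature*, the list of all motif densities rooted there. They prove that signatures determine connectivity profiles in generic finite-rank graphons, and observe that symmetries can prevent this. Lovász and Szegedy (2015) had shown that, for a suitable representative, symmetries are the only obstacle.

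These results do not decide which graphons can be given common coordinates. Identifying the latent positions does not say how to order them in a way that survives sampling noise. In the other direction, a symmetry appears harmless, because exchanging two symmetric blocks leaves the graphon unchanged. Indeed, Orbanz and Szegedy (2016) showed that representatives of *all* graphons can be selected in a Borel measurable way.

In this work, we determine how far degree monotonicity can be relaxed if the representative is to be estimated uniformly on compact classes. The limit is exactly the class in which signatures determine connectivity profiles. On this class we construct a continuous representative and a uniformly consistent estimator, without rank or smoothness assumptions. Our main result is the converse. Adding any single graphon from outside this class to the degree-monotone graphons makes such estimation impossible, however the representatives are chosen. Finally, for well-separated block models with at least four blocks, we find the exact order of the risk as a symmetry is approached.

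The closest impossibility results we know are those of Dym et al. (2024), who rule out continuous canonical forms for point clouds by topological arguments. For permutations, their obstruction persists on asymmetric configurations. For graphons it vanishes on the asymmetric models and reappears at each symmetric one, whatever its compact symmetry group. Castillo and Orbanz (2022) found slow uniform rates in block models caused by nearly indistinguishable blocks. In our setting the blocks remain well separated.

## 2 Preliminaries

### 2.1 Graphons and rooted motif signatures

Let $\mathcal W$ be the set of graphons on $[0,1]$, modulo null sets, with the cut norm $\|\cdot\|_\square$. We call a weak equivalence class a *model*, and use the same letter for a graphon and its model. Graphons on other standard probability spaces also define models. Under the cut distance $\delta_\square$, the models form a compact metric space on which homomorphism densities are continuous (Lovász, 2012). A *class* is a set of models.

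We write $T_W$ for the integral operator of $W$ and $g_W=T_W1$ for its degree function. For a simple graph $F$ with root $r$, put

$$
t(F,W)(u)=\int\prod_{\{a,b\}\in E(F)}W(u_a,u_b)\prod_{a\ne r}du_a,\qquad u_r=u.
$$

The signature $\Phi_W(u)$ lists these densities over all rooted motifs.

Let $\mathcal D$ be the class of models having a representative with strictly increasing degree. It is enough that some representative have a degree that is injective off a null set, since sorting by degree is then a measure isomorphism.

**Definition 2.1 (Signature-determined graphon).** A graphon is *signature-determined* if $W(u,v)=H(\Phi_W(u),\Phi_W(v))$ almost everywhere for some Borel function $H$. The class of such models is denoted by $\mathcal S$.

Equivalently, off a null set, equal signatures imply equal profiles $W(u,\cdot)$. Signatures commute with measure-preserving pull-backs, so the property depends only on the model. It is the signature-identifiability of Sogan and Rebafka (2026), with twins allowed. The class $\mathcal S$ contains $\mathcal D$ and the finite-rank graphons of their Proposition 3.5.

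**Theorem 2.2 (Lovász and Szegedy, 2015, Sections 2.3, 3, 4.2 and 5.1).** Every model has a representative $\kappa$, called pure, on a standard probability space $(J,\mu)$ with a metric for which $\mu$ has full support and the following hold.

1. The eigenfunctions of $T_\kappa$ with nonzero eigenvalue are bounded, continuous and separate points.
2. Call a measure-preserving bijection $\tau$ an automorphism if, for every $z$, one has $\kappa(\tau z,\tau z')=\kappa(z,z')$ for almost every $z'$. The automorphisms form a compact group acting continuously on $J$.
3. Two points have the same signature if and only if they lie in the same orbit of this group.

In particular, a model outside $\mathcal S$ has a nontrivial automorphism.

### 2.2 Canonical representatives

**Definition 2.3 (Canonical representative).** A *canonical representative* on a class $\mathcal C$ is a map $s:\mathcal C\to\mathcal W$ such that $\delta_\square(s(W),W)=0$ for all $W\in\mathcal C$. It is *stable* if it is continuous from $\delta_\square$ to $\|\cdot\|_\square$.

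We observe a graph $G$ on $n$ nodes sampled from $W$. An estimator is any map $G\mapsto\widehat W\in\mathcal W$. The *canonical minimax risk* is

$$
R_n(\mathcal C)=\inf_{s}\ \inf_{\widehat W}\ \sup_{W\in\mathcal C}\ \mathbb E_W\|\widehat W-s(W)\|_\square .
$$

The loss allows no relabelling. The first infimum runs over all canonical representatives, which may depend on $n$ and $\mathcal C$ and need not be measurable.

## 3 Stable representatives and motif-based identifiability

### 3.1 Sorting by motif trials

Fix a sequence $F_1,F_2,\dots$ in which every rooted motif occurs infinitely often. Attach to position $u$ independent trials with success probabilities $t_i(u)=t(F_i,W)(u)$. We sort the outcomes of these trials lexicographically.

This defines a deterministic rule. For a word $w\in\{0,1\}^k$, let

$$
q_w(u)=\prod_{i\le k}t_i(u)^{w_i}(1-t_i(u))^{1-w_i},\qquad m_w=\int q_w,
$$

$$
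c_{ww'}=\iint q_w(u)W(u,v)q_{w'}(v)\,du\,dv.
$$

Divide $[0,1]$ into intervals $I_w$ of lengths $m_w$, in lexicographic order. Let $s_k(W)$ equal $c_{ww'}/(m_wm_{w'})$ on $I_w\times I_{w'}$. Since $q_w=q_{w0}+q_{w1}$, the sequence $s_k(W)$ is a bounded martingale. Denote its $L^1$ limit by $s_\infty(W)$.

**Proposition 3.1.** The map $s_\infty$ is a stable canonical representative on $\mathcal S$. More generally, let arbitrary models $W_n$ converge to $W\in\mathcal S$, and let $k_n\in\mathbb N\cup\{\infty\}$ tend to infinity. Then

$$
\|s_{k_n}(W_n)-s_\infty(W)\|_\square\to0.
$$

**Remark 3.2.** Ordinary degree sorting has no stable extension to $\mathcal S$. Take a nonconstant $W\in\mathcal S$ with constant degree. For every representative $V$ of $W$, the graphon $(1-\alpha)V(u,v)+\alpha(u+v)/2$ is sorted by degree, and it tends to $V$ as $\alpha\downarrow0$. Different representatives give different limits. The same objection applies to sorting the signatures themselves lexicographically, starting with the degree.

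### 3.2 The obstruction at symmetric graphons

Near a model outside $\mathcal S$, even approximate representatives cannot be chosen continuously.

**Theorem 3.3 (Obstruction at every model outside $\mathcal S$).** Let $W_*\notin\mathcal S$. Every neighbourhood of $W_*$ contains a compact class $\mathcal K\subseteq\mathcal D\cup\{W_*\}$ with the following property. There is $\varepsilon>0$ such that every continuous map $f:\mathcal K\to\mathcal W$ satisfies

$$
\sup_{W\in\mathcal K}\delta_\square(f(W),W)\ge\varepsilon .
$$

The proof constructs a family of representatives of $W_*$ along which one eigenspace has no continuous basis. A small perturbation then encodes the labels of each representative in its degree function. A continuous choice of representatives would carry a basis outward from $W_*$ to the whole family, which is impossible.

**Corollary 3.4.** No nonempty open set of models has a stable canonical representative.

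Thus the Borel selection of Orbanz and Szegedy (2016) cannot be made continuous, even locally and in the weaker cut norm.

## 4 Estimating a canonical representative

### 4.1 Uniform consistency

Let $W_G$ be the step graphon of the observed graph. For any $k_n\to\infty$, set

$$
\widehat W_n=s_{k_n}(W_G).
$$

This estimator averages the adjacency matrix with weights computed from the rooted motif counts of the nodes.

**Theorem 4.1 (Consistency and lower bound).**

1. For every compact $\mathcal K\subseteq\mathcal S$,
$$
\sup_{W\in\mathcal K}\mathbb E_W\|\widehat W_n-s_\infty(W)\|_\square\to0.
$$
2. For every $W_*\notin\mathcal S$, there is a compact $\mathcal K\subseteq\mathcal D\cup\{W_*\}$ with $\inf_nR_n(\mathcal K)>0$. The same lower bound holds if any finite number of independent graphs is observed.

Together, the two parts give the announced characterization.

**Theorem 4.2 (The largest extension of degree monotonicity).** For a class $\mathcal C\supseteq\mathcal D$, the following are equivalent.

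- (a) $\mathcal C\subseteq\mathcal S$.
- (b) $\mathcal C$ has a stable canonical representative.
- (c) Some canonical representative on $\mathcal C$ has an estimator whose risk tends to zero uniformly on each compact subclass.
- (d) $R_n(\mathcal K)\to0$ for each compact $\mathcal K\subseteq\mathcal C$.

For example, adding to $\mathcal D$ only the graphon $|u-v|$, discussed by Sogan and Rebafka (2026), makes (b), (c) and (d) fail.

### 4.2 Stochastic block models

We next quantify the cost of approaching a symmetry. Let $\theta=(\pi,B)$ consist of the block proportions and the connectivity matrix of a $Q$-block model. Permutations $\sigma$ act on $\theta$ by relabelling the blocks. Let $\mathcal B(\beta,\gamma)$ be the class defined by

$$
\min_a\pi_a\ge\beta,\qquad \min_{a\ne a'}\max_b|B_{ab}-B_{a'b}|\ge\beta,\qquad \min_{\sigma\ne\mathrm{id}}\|\sigma\theta-\theta\|_\infty\ge\gamma .
\tag{1}
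$$

Blocks may have equal degrees.

**Theorem 4.3 (The cost of canonical labels).** Let $Q\ge4$ and $0<\beta\le Q^{-2}$. There are $c,C>0$, depending only on $Q$ and $\beta$, such that for all $0<\gamma\le\beta$ and $n\ge2$,

$$
c\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}\le R_n(\mathcal B(\beta,\gamma))\le C\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}.
$$

In contrast, $\mathbb E_W\delta_\square(W_G,W)\le Cn^{-1/2}$ throughout this class.

For $\gamma=n^{-1/2}$, the model is therefore estimated at the parametric rate, while no canonical representative is estimated with uniformly vanishing risk. The lower bound has an elementary proof and shows the mechanism of Theorem 3.3 in a two-parameter family.

## 5 Discussion

Signature-identifiability was introduced as a sufficient condition, less restrictive than degree monotonicity. Theorem 4.2 shows that, with twins allowed, it is also necessary for any extension of $\mathcal D$ that retains uniform estimation on compact classes. Other node features, spectral or learned, cannot enlarge the class.

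Some restrictions should be kept in mind. The hypothesis $\mathcal C\supseteq\mathcal D$ cannot simply be removed, since a class with one member always has a stable representative. The lower bounds concern uniform consistency and do not exclude pointwise consistency. The graphons constructed for Theorem 3.3 need not be smooth, although Theorem 4.3 shows that the difficulty also occurs among block models. Finally, we give no convergence rate for the general estimator $\widehat W_n$. The upper bound in Theorem 4.3 uses a rule designed for block models.

## A Proofs of theoretical results

### A.1 Proof of Proposition 3.1

Nested intervals that vary continuously with a distribution are an idea from the Skorokhod representation of Blackwell and Dubins (1983). Here we must also control the kernel.

Products of rooted densities are rooted densities, obtained by gluing motifs at their roots. Hence $m_w$ and $c_{ww'}$ are linear combinations of homomorphism densities, and are continuous functions of the model. So are the endpoints of $I_w$, and the value of $s_k$ on each cell of positive area. As all values lie in $[0,1]$, the map $s_k$ is continuous from $\delta_\square$ to $L^1$.

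Regard $W$ as a graphon on $[0,1]\times[0,1]^{\mathbb N}$ that ignores the second coordinate $y$. Define $\xi_i(u,y)=\mathbf 1\{y_i\le t_i(u)\}$. Let $W^{(k)}$ be the average of $W$ over the cells of the partition generated by $\xi_1,\dots,\xi_k$, and put

$$
e_k(W)=\|W-W^{(k)}\|_\square .
$$

The step functions $W^{(k)}$ and $s_k(W)$ have the same cell masses and values, compatibly in $k$. Averaging over a partition contracts the cut norm. Therefore

$$
\delta_\square(s_k(W),W)\le e_k(W),\qquad \|s_l(W)-s_k(W)\|_\square\le e_k(W)\quad(k\le l\le\infty).
\tag{2}
$$

Every motif is tried infinitely often, so the strong law of large numbers recovers $\Phi_W(u)$ from $(\xi_i)$ almost surely. If $W\in\mathcal S$, martingale convergence gives $W^{(k)}\to W$ in $L^1$, and hence $e_k(W)\to0$. By (2), $s_\infty(W)$ represents $W$.

Now let $W_n\to W\in\mathcal S$, with representatives chosen so that $\|W_n-W\|_\square\to0$. Replacing one edge at a time shows that the integral of $t(F,W_n)-t(F,W)$ over any set has absolute value at most $|E(F)|\,\|W_n-W\|_\square$. Consequently,

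$$
\|t(F,W_n)-t(F,W)\|_1\le2|E(F)|\,\|W_n-W\|_\square .
$$

For fixed $k$, the cells of the partition therefore converge in measure. It follows that $W_n^{(k)}\to W^{(k)}$ in $L^1$ and $e_k(W_n)\to e_k(W)$. Once $k_n\ge k$, (2) gives

$$
\|s_{k_n}(W_n)-s_\infty(W)\|_\square\le e_k(W_n)+\|s_k(W_n)-s_k(W)\|_1+e_k(W).
$$

The right side tends to $2e_k(W)$. Letting $k\to\infty$ completes the proof. ∎

### A.2 Proof of Theorem 3.3

A compact group need not have a nontrivial element of finite order, so we work with the $p$-adic integers $\Gamma=\varprojlim\Gamma_k$, where $\Gamma_k=\mathbb Z/p^k\mathbb Z$. Let $S_k$ be the unit sphere of $\mathbb C^{N_k}$, on which $\tau\in\Gamma$ acts by the scalar $\chi_k(\tau)=e^{2\pi i\tau/p^k}$.

We need a lemma of Borsuk–Ulam type. The use of K-theory for such statements about cyclic $p$-groups is classical; see Bartsch (1990).

**Lemma A.1.** Let $E$ be a nontrivial complex representation of $\Gamma$, of dimension $d$, that factors through $\Gamma_m$. There are dimensions $N_k$ such that, on $X=\prod_{k\ge m}S_k$, no continuous equivariant maps $f_1,\dots,f_d:X\to E$ form a basis at every point.

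*Proof.* For a finite abelian group $H$ and a compact smooth $H$-manifold $Y$, let $K_H(Y)$ be the Grothendieck group of complex $H$-vector bundles on $Y$. We use two facts from Segal (1968).

- **(K1)** $K_H(Y)$ is a finitely generated module over the representation ring $R(H)=K_H(\mathrm{point})$, and hence a finitely generated abelian group (Section 5).
- **(K2)** If $S$ is the unit sphere of $N$ copies of a character $\chi$, the pull-back $K_H(Y)\to K_H(Y\times S)$ has kernel $(1-\chi)^NK_H(Y)$. This is the Gysin sequence given by the Thom isomorphism (Section 3).

In $R_k=R(\Gamma_k)=\mathbb Z[\chi_k]/(\chi_k^{p^k}-1)$, put $y_k=1-\chi_k$. Expanding $(1-\chi_k)^{p^k}$ and the identity $(1-y_k)^{p^k}=1$ gives

$$
y_k^{p^k}\in pR_k,\qquad p^ky_k\in y_k^2R_k.
\tag{3}
$$

Let $X_k=S_m\times\dots\times S_k$ and

$$
\nu_k=[X_k\times E]-[X_k\times\mathbb C^d]\in K_{\Gamma_k}(X_k),
$$

where the action on $\mathbb C^d$ is trivial. We choose $N_k$ inductively so that $\nu_k$ is nonzero and has $p$-power order.

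The element $[E]-d$ of the free abelian group $R_m$ is nonzero, so it lies outside $p^jR_m$ for some $j$. Take $N_m=jp^m$. By (3) and (K2), $\nu_m\ne0$. Moreover, $[E]-d\in y_mR_m$, so the second relation in (3) shows that $p^{m(N_m-1)}\nu_m=0$.

For $k>m$, regard $\nu_{k-1}$ as an element of $M=K_{\Gamma_k}(X_{k-1})$. It remains nonzero, because the map $K_{\Gamma_{k-1}}(X_{k-1})\to M$ has a left inverse: take the subbundle fixed by the kernel of $\Gamma_k\to\Gamma_{k-1}$. By (K1), a nonzero element of $p$-power order lies outside $p^jM$ for some $j$. Take $N_k=jp^k$. Then (3) and (K2) show that its pull-back $\nu_k$ is nonzero. The order of $\nu_k$ is still a power of $p$.

Suppose that $f_1,\dots,f_d$ exist. Average them over the coordinates beyond $k$, using the uniform measures on the spheres. The averages are continuous and equivariant. They converge uniformly to the $f_j$, so for large $k$ they form a basis at every point of $X_k$. They then define an isomorphism of $\Gamma_k$-bundles $X_k\times\mathbb C^d\cong X_k\times E$, contradicting $\nu_k\ne0$. ∎

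**Step 1: a $p$-adic symmetry.** Let $(J,\mu,\kappa)$ be the pure representative of $W_*$. A nontrivial automorphism generates a nontrivial compact abelian group $A$. Some cyclic subgroup of its dual $\widehat A$ maps onto $\mathbb Z/p\mathbb Z$, for some prime $p$. The Prüfer group $\mathbb Z[1/p]/\mathbb Z$ is divisible, so this map extends to a nonzero homomorphism $\widehat A\to\mathbb Z[1/p]/\mathbb Z$. Its dual is a nontrivial continuous homomorphism $\Gamma\to A$.

Thus $\Gamma$ acts nontrivially on $J$ by automorphisms. By Theorem 2.2(1), the action $e\mapsto e\circ\tau^{-1}$ is nontrivial on the eigenspace $E$ of some eigenvalue $\lambda\ne0$. Write $d=\dim E$. Every continuous finite-dimensional representation of $\Gamma$ factors through some $\Gamma_m$. Let $X$ be the compact space given by Lemma A.1 for the complexification of $E$.

**Step 2: a family of representatives of $W_*$.** Let $\Omega$ carry independent standard complex Gaussian vectors $\omega_k\in\mathbb C^{N_k}$, $k\ge m$. For $x\in X$, define

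$$
a_k(x,\omega)=\Big\lfloor\frac{p^k}{2\pi}\arg\langle x_k,\omega_k\rangle\Big\rfloor\in\Gamma_k,
$$

where the inner product is linear in $x_k$ and $\arg0=0$. Put $b_m=a_m$. For $k>m$, let $b_k$ be the unique element of $\{a_k+j:0\le j<p^{k-1}\}$ that reduces to $b_{k-1}$. The sequence $(b_k)$ defines an element $b(x,\omega)\in\Gamma$.

Fix $x$. For almost every $\omega$, each $a_k(\cdot,\omega)$ is constant near $x$, and $a_k(\tau x,\omega)=a_k(x,\omega)+\tau$. Hence $b(\cdot,\omega)$ is almost surely continuous at $x$, and $b(\tau x,\omega)=b(x,\omega)+\tau$.

Identify the atomless standard space $J\times\Omega$ with $[0,1]$, modulo null sets, and write $u=(z,\omega)$. Define

$$
\psi_x(u)=b(x,\omega)\cdot z,\qquad W_{0,x}(u,v)=\kappa(\psi_x(u),\psi_x(v)).
$$

By Fubini's theorem, $\psi_x:[0,1]\to J$ preserves measure, so $W_{0,x}$ represents $W_*$. Since $\psi_{\tau x}=\tau\circ\psi_x$ almost everywhere, we have $W_{0,\tau x}=W_{0,x}$.

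For each eigenfunction $e$ with nonzero eigenvalue, $x\mapsto e\circ\psi_x$ is continuous into $L^2$, by dominated convergence. The spectral expansion of $\kappa$ then shows that $x\mapsto W_{0,x}$ is continuous into $L^2$, because the norms of its tails do not depend on $x$.

Automorphisms preserve degrees. All the graphons $W_{0,x}$ therefore have the same degree function $g_0(u)=g_\kappa(z)$.

**Step 3: encoding the labels in the degree.** For $0<\alpha\le1$, let $h_\alpha(u)$ be the fractional part of $u-2(1-\alpha)g_0(u)/\alpha$, and set

$$
W_{\alpha,x}(u,v)=(1-\alpha)W_{0,x}(u,v)+\frac\alpha2\big(h_\alpha(u)+h_\alpha(v)\big).
$$

This is a graphon with degree $g_\alpha=(1-\alpha)g_0+\alpha h_\alpha/2+c_\alpha$, where $c_\alpha$ is constant. Since

$$
\frac2\alpha\big(g_\alpha(u)-c_\alpha\big)\equiv u\pmod1,
$$

the degree is injective off a null set. Thus $W_{\alpha,x}\in\mathcal D$.

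For fixed $\alpha$ and $z$, at most one $u\in[0,1)$ makes $u-2(1-\alpha)g_\kappa(z)/\alpha$ an integer. As $\Omega$ is atomless, the argument of the fractional part is almost never an integer. So $\alpha\mapsto h_\alpha$ is continuous into $L^2$ for $\alpha>0$.

Also, $\|W_{\alpha,x}-W_{0,x}\|_\infty\le\alpha$. Hence $(\alpha,x)\mapsto W_{\alpha,x}$ is continuous on $[0,1]\times X$, and it is $\Gamma$-invariant.

**Step 4: the eigenspaces have no invariant basis.** Choose $\eta>0$ so that neither $0$ nor another eigenvalue of $T_\kappa$ lies within $3\eta$ of $\lambda$. Let $\zeta$ be a continuous function equal to $1$ within $\eta$ of $\lambda$, and to $0$ at distance at least $2\eta$. For a graphon $V$, put $\Pi_V=\zeta(T_V)$.

For graphons $V,V'$, Lemma 8.12 of Lovász (2012) gives

$$
\|T_V-T_{V'}\|_{\mathrm{op}}^4\le t(C_4,V-V')\le4\|V-V'\|_\square .
$$

So $V\mapsto\Pi_V$ is continuous in operator norm. Fix $0<r\le\eta^4/4$ such that the given neighbourhood contains the ball of radius $r$ about $W_*$. By Weyl's inequality, $\Pi_V$ is an orthogonal projection of rank $d$ whenever $\delta_\square(V,W_*)<r$. Write $E(V)$ for its range. Fix $0<\alpha_0<r/2$, and let $\mathcal K$ be the compact class of models

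$$
\mathcal K=\{W_{\alpha,x}:0\le\alpha\le\alpha_0,\ x\in X\}\subseteq\mathcal D\cup\{W_*\}.
$$

Consider a family of $d$-dimensional subspaces whose orthogonal projections $P_x$ are continuous and $\Gamma$-invariant in $x$. Call it *framed* if it has a basis that is continuous and $\Gamma$-invariant in $x$.

If $\|P_x-P'_x\|_{\mathrm{op}}<1$ for all $x$, then applying $P'_x$ turns a frame of the first family into a frame of the second. By uniform continuity, being framed is therefore preserved along continuous deformations through such families.

The family $E(W_{0,x})=\{e\circ\psi_x:e\in E\}$ is not framed. Indeed, a frame could be written as $f_j(x)\circ\psi_x$, $1\le j\le d$, where the $f_j(x)$ form a basis of $E$. Taking inner products with the functions $e\circ\psi_x$ shows that each $f_j$ is continuous. Invariance and $\psi_{\tau x}=\tau\circ\psi_x$ give $f_j(\tau x)=f_j(x)\circ\tau^{-1}$, contrary to Lemma A.1. Deforming in $\alpha$, we conclude that

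$$
x\mapsto E(W_{\alpha_0,x})\ \text{ is not framed.}
\tag{4}
$$

**Step 5: detecting the obstruction without labels.** For an integer $\ell$, define

$$
L_Ve=\big(\langle e,g_V^i\rangle\big)_{0\le i<\ell}\in\mathbb R^\ell,\qquad M(V)=L_V\Pi_VL_V^* .
$$

The map $V\mapsto L_V$ is continuous, since $\|g_V-g_{V'}\|_1\le2\|V-V'\|_\square$ and degrees are bounded.

Each number $\langle g_V^i,T_V^kg_V^j\rangle$ is the homomorphism density of a tree, and $\zeta$ is a uniform limit of polynomials on $[-1,1]$. Thus $M(V)$ depends only on the model of $V$ and is uniformly continuous in $\delta_\square$.

Because $g_{\alpha_0}$ is bounded and injective, polynomials in $g_{\alpha_0}$ are dense in $L^2$. For each $x$, the map $L_{W_{\alpha_0,x}}$ is therefore injective on $E(W_{\alpha_0,x})$ when $\ell$ is large. This condition is open in $x$, so by compactness one $\ell$ works for all $x$. Fix it. The matrices $M(W_{\alpha_0,x})$ then form a compact set of positive semidefinite matrices of rank $d$.

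The rank of $M(V)$ is at most $d$ whenever $\delta_\square(V,W_*)<r$. Hence there is $0<\varepsilon<r/2$, independent of $x$, such that $\delta_\square(V,W_{\alpha_0,x})<\varepsilon$ has two consequences:

- $M(V)$ has rank $d$;
- the projections onto the ranges of $M(V)$ and $M(W_{\alpha_0,x})$ are at distance less than $1$.

For such $V$, the map $L_V$ is an isomorphism from $E(V)$ onto the range of $M(V)$, and $\Pi_VL_V^*$ is an isomorphism in the other direction.

Suppose now that $f:\mathcal K\to\mathcal W$ is continuous and $\delta_\square(f(W),W)<\varepsilon$ on $\mathcal K$. Put $V_{\alpha,x}=f(W_{\alpha,x})$. These graphons lie within $r$ of $W_*$, and they form a continuous $\Gamma$-invariant family.

At $\alpha=0$ they all equal $f(W_*)$, so $E(V_{0,x})$ is framed. By deformation, $E(V_{\alpha_0,x})$ is framed. Applying $L_{V_{\alpha_0,x}}$ frames the ranges of $M(V_{\alpha_0,x})$, and projecting frames the ranges of $M(W_{\alpha_0,x})$. Finally, applying $\Pi_{W_{\alpha_0,x}}L_{W_{\alpha_0,x}}^*$ frames $E(W_{\alpha_0,x})$. This contradicts (4). ∎

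### A.3 Proofs of Corollary 3.4 and Theorems 4.1 and 4.2

*Corollary 3.4.* Given $W$ and $0<\alpha\le1$, consider the graphon on $[0,1]\times\{-1,1\}$ defined by

$$
((u,a),(v,b))\mapsto(1-\alpha)W(u,v)+\alpha\mathbf 1\{a=b\},
$$

with uniform signs. Reversing all signs is a symmetry, so signatures do not depend on the sign. The kernel does, and hence this model lies outside $\mathcal S$. It is within $\alpha$ of $W$. Every nonempty open set thus contains a model to which Theorem 3.3 applies. ∎

*Theorem 4.1.* If part 1 fails, then along a subsequence there are $W_n\in\mathcal K$ converging to some $W\in\mathcal K$, with risks bounded away from zero. Let $G_n$ be sampled from $W_n$. The sampling lemma (Lovász, 2012, Lemma 10.16) gives $\delta_\square(W_{G_n},W_n)\to0$ in probability, since its bound is uniform over graphons.

By Proposition 3.1, both $\widehat W_n$ and $s_\infty(W_n)$ converge to $s_\infty(W)$, the former in probability. The loss is bounded, so the risks tend to zero, a contradiction.

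For part 2, take $\mathcal K$ and $\varepsilon$ from Theorem 3.3. Given any estimator, define

$$
f(W)=\mathbb E_W\widehat W=\sum_G\mathbb P_W(G)\,\widehat W(G)\in\mathcal W.
$$

The sum is finite, and each $\mathbb P_W(G)$ is a linear combination of homomorphism densities. So $f$ is continuous. For any canonical representative $s$, convexity gives

$$
\mathbb E_W\|\widehat W-s(W)\|_\square\ge\|f(W)-s(W)\|_\square\ge\delta_\square(f(W),W).
$$

Hence $R_n(\mathcal K)\ge\varepsilon$. With several independent graphs, the probabilities are products of continuous functions, and the argument is unchanged. ∎

*Theorem 4.2.* Proposition 3.1 gives (a)⇒(b), and Theorem 3.3 gives (b)⇒(a). Theorem 4.1 gives (a)⇒(c) and (d)⇒(a). The implication (c)⇒(d) is immediate. ∎

### A.4 Proof of Theorem 4.3

Constants depend only on $Q$ and $\beta$. For a labelling $z:[0,1]\to\{1,\dots,Q\}$, write $W_{B,z}(u,v)=B_{z(u)z(v)}$. Let $\Delta(z,z')$ be the measure of $\{z\ne z'\}$.

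**Lemma A.2.** There is $C_0$ with the following property. If $W_{B,z}$ and $W_{B',z'}$ satisfy the first two conditions in (1), then some permutation $\sigma$ satisfies

$$
\Delta(\sigma z,z')+\max_{a,b}|B_{ab}-B'_{\sigma(a)\sigma(b)}|\le C_0\|W_{B,z}-W_{B',z'}\|_\square .
$$

*Proof.* Let $\delta$ denote the cut norm on the right, and let $A_{ac}=\{z=a,\ z'=c\}$. Choose $\sigma(a)$ with $|A_{a\sigma(a)}|\ge\beta/Q$. Integrating over $A_{a\sigma(a)}\times A_{b\sigma(b)}$ gives

$$
|B_{ab}-B'_{\sigma(a)\sigma(b)}|\le\delta Q^2/\beta^2 .
$$

We may assume that the right side is less than $\beta/2$, since otherwise any permutation works for a large enough $C_0$. Separation of the rows of $B$ then makes $\sigma$ injective.

For $c\ne\sigma(a)$, separation of the rows of $B'$ gives $b$ with $|B'_{c\sigma(b)}-B_{ab}|\ge\beta/2$. Integrating over $A_{ac}\times A_{b\sigma(b)}$ yields $|A_{ac}|\le2Q\delta/\beta^2$. Summing over $a$ and $c\ne\sigma(a)$ proves the lemma. ∎

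In particular, for parameters satisfying (1),

$$
\min_\sigma\|\sigma\theta-\theta'\|_\infty\le C_0\,\delta_\square(W_\theta,W_{\theta'}).
\tag{5}
$$

**Upper bound.** Condition on the block labels. Hoeffding's inequality and a union bound over the $4^n$ pairs of node sets bound the expected cut norm of the edge noise by $Cn^{-1/2}$. The empirical block proportions have expected error at most $Cn^{-1/2}$, and the diagonal contributes at most $1/n$. This gives the known bound $\mathbb E\,\delta_\square(W_G,W_\theta)\le Cn^{-1/2}$; see Klopp and Verzelen (2019).

Let $\widehat\theta$ minimize $\delta_\square(W_G,W_{\theta'})$ over the compact set (1). By (5),

$$
\mathbb E\min_\sigma\|\sigma\widehat\theta-\theta\|_\infty\le Cn^{-1/2}.
\tag{6}
$$

We order the blocks by a random linear functional, in the spirit of the weighted frames of Dym et al. (2024), and make that functional part of the latent position. Let $\omega$ be a standard Gaussian vector in $\mathbb R^Q\times\mathbb R^{Q\times Q}$, and let $y$ be independent and uniform on $[0,1]$. Fix an identification of the space of pairs $(\omega,y)$ with $[0,1]$.

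For almost every $\omega$, a unique $\sigma$ maximizes $\langle\omega,\sigma\theta\rangle$. Lay out the blocks as consecutive intervals of $y$, with lengths given by their proportions, in the order specified by $\sigma$. The resulting graphon $s(\theta)$ represents $W_\theta$ and is unchanged when $\theta$ is relabelled. By (5), it depends only on the model.

Let $\|\theta-\theta'\|_\infty=\delta$. The two maximizing permutations agree unless, for some $\sigma\ne\sigma'$, the numbers $\langle\omega,\sigma\theta-\sigma'\theta\rangle$ and $\langle\omega,\sigma\theta'-\sigma'\theta'\rangle$ have different signs. The probability of this is at most the angle between the two vectors, which is at most $C\delta/\gamma$ by (1). When the permutations agree, interval endpoints move by at most $Q\delta$. Therefore

$$
\|s(\theta)-s(\theta')\|_1\le C\delta/\gamma .
$$

By (6), the estimator $s(\widehat\theta)$ has risk at most $C/(\gamma\sqrt n)$. Its risk is also at most $1$.

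**Lower bound.** Let $\tau=(1\,2)(3\,4)$. Define $B$ by assigning distinct multiples of $Q^{-2}$ in $[0,1]$ to the $\tau$-orbits of unordered pairs $\{a,b\}$, including $a=b$. Since $B_{aa}\ne B_{ba}$ for $a\ne b$, the rows are $Q^{-2}$-separated.

A permutation preserving the diagonal of $B$ lies in $\{\mathrm{id},(1\,2),(3\,4),\tau\}$. Both transpositions change $B_{13}$. So every permutation other than $\mathrm{id}$ and $\tau$ moves $B$ by at least $Q^{-2}$.

Put $\rho=1/(2Q)$. For $x$ in the planar annulus $\gamma\le|x|\le\rho$, let $\theta_x=(\pi_x,B)$, where

$$
\pi_x=Q^{-1}(1,\dots,1)+(x_1,-x_1,x_2,-x_2,0,\dots,0).
$$

These parameters satisfy (1), and $\tau\theta_x=\theta_{-x}$.

Fix a canonical representative $s$ and an estimator with maximal risk $R$. Every representative of a block model with distinct rows is a pull-back of it (Borgs et al., 2010; Janson, 2013, Section 8). So $s(W_{\theta_x})=W_{B,z_x}$ for a labelling $z_x$ with law $\pi_x$. Lemma A.2 and the asymmetry of $\theta_x$ make $z_x$ unique up to null sets. Since $x$ and $-x$ define the same model,

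$$
z_{-x}=\tau z_x,\qquad\Delta(z_x,z_{-x})=4/Q.
\tag{7}
$$

Let $h=\rho/\sqrt n$ and $|x-x'|\le h$. The matrix $B$ is fixed, so the Kullback–Leibler divergence between the two graph distributions is at most

$$
n\chi^2(\pi_x,\pi_{x'})\le4Qn|x-x'|^2\le1/Q.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound gives $\|W_{B,z_x}-W_{B,z_{x'}}\|_\square\le4R$.

Put $\delta=4C_0R$. If $\delta\ge Q^{-2}$, the required bound already holds. Otherwise, Lemma A.2 gives $\sigma(x,x')\in\{\mathrm{id},\tau\}$ with

$$
\Delta\big(\sigma(x,x')z_x,\ z_{x'}\big)\le\delta.
\tag{8}
$$

Since $3\delta<4/Q$, (7) shows that this permutation is unique, and that

$$
\sigma(x,x')\,\sigma(x',x'')=\sigma(x,x'')
\tag{9}
$$

whenever the three points are pairwise within $h$. Also, $\sigma(-x,-x')=\sigma(x,x')=\sigma(x',x)$.

Assign a permutation to each path in the annulus by cutting it into pieces of diameter at most $h$ and multiplying the corresponding $\sigma$'s. By (9), the product does not depend on the subdivision. It is also invariant under homotopies with fixed endpoints, as one sees by cutting a homotopy into small squares.

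On the outer circle, $\sigma(x,x')=\mathrm{id}$. Otherwise (8) would give

$$
\|x+x'\|_\infty=\|\pi_{-x}-\pi_{x'}\|_\infty\le\delta,
$$

whereas $\|x+x'\|_\infty\ge(2\rho-h)/\sqrt2>Q^{-2}$.

An inner half-circle from $x_0=(\gamma,0)$ to $-x_0$ is homotopic to a radial segment, followed by an outer half-circle, followed by the opposite radial segment. The two radial contributions are equal and cancel. Hence the product along the inner half-circle is the identity.

Cut this half-circle into $\lceil4\gamma/h\rceil$ arcs of length at most $h$. Summing (8) along them and using (7), we obtain

$$
\frac4Q=\Delta(z_{x_0},z_{-x_0})\le\Big\lceil\frac{4\gamma}h\Big\rceil\delta\le4C_0R\,\big(1+8Q\gamma\sqrt n\big).
$$

Thus $R\ge c\min\{1,1/(\gamma\sqrt n)\}$. ∎
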